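\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Mean field games with a non-monotone local terminal cost:
existence of weak solutions and a sharp condition
for the convergence of the upwind scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
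\maketitle

\begin{abstract}
Second order mean field games couple a backward Bellman equation with a forward
Fokker-Planck equation. When the terminal cost $G$ depends on the local density
in a non-monotone way, oscillations may form just before the final time and
compactness may be lost. We prove that a weak solution nevertheless exists on
the torus, in any dimension and for any horizon, for bounded initial densities
and all running and terminal costs which are continuous and bounded from below.
The Hamiltonian is convex, differentiable and bounded from below, and is either
subquadratic or asymptotic to a positive definite quadratic form with Lipschitz
coefficients. For $H=|p|^2/2$ and viscosity $\nu$, in dimension two, we show
that the upwind finite difference scheme converges along subsequences to weak
solutions if $G(x,m)+2\nu\log m$ is nondecreasing in $m$. This condition is
sharp: for every $G=G(m)$ which violates it, there is a constant initial density
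for which some discrete solutions converge to a limit with the wrong terminal
value. The same condition is sharp for uniqueness when the costs are bounded,
the running cost is nondecreasing and the initial density is bounded away from
zero.
\end{abstract}

\section{Introduction}

The theory of mean field games, due to Lasry and Lions \cite{LL} and to Huang,
Caines and Malham\'e \cite{HCM}, deals with Nash equilibria in large populations
of small players. If the players are driven by independent noises and only feel
the density at their own position, the value function $u$ and the density $m$
solve, in $Q=(0,T)\times\T^d$,
\begin{align}
-\partial_tu-\nu\Delta u+H(x,Du)&=F(x,m),\label{HJ}\\
\partial_tm-\nu\Delta m-\diver\big(mH_p(x,Du)\big)&=0,\qquad m(0)=m_0,\label{FP}
\end{align}
with the terminal condition
\begin{equation}\label{TC}
u(T,x)=G(x,m(T,x)).
\end{equation}
Here $\T^d$ is the unit torus and $\nu>0$. A cost which increases with $m$ models
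aversion to crowding. A cost which decreases for some densities models players
who wish to end up in company.

Weak solutions of such systems were introduced in \cite{LL}, and Porretta
\cite{P} developed their existence, stability and uniqueness theory. The running
cost $F$ need not be monotone for existence, because the diffusion makes $m$
compact in $L^1(Q)$. The terminal cost is more delicate, because the available
estimates do not make $m(T)$ compact when $H$ grows quadratically. To our
knowledge, the existence results for large data in this case take $G$
nondecreasing or regularizing, see \cite{LL,P,AP2}. Without monotonicity, there
are results under smallness conditions \cite{Am} and for mildly non-monotone
couplings \cite{CP}. The short time theory of Cirant, Gianni and Mannucci
\cite{CGM} uses a regularizing terminal cost. Examples of non-uniqueness with
nonlocal costs can be found in \cite{BF}.

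The standard finite difference method for \eqref{HJ}--\eqref{FP} is due to Achdou
and Capuzzo-Dolcetta \cite{ACD}. Its convergence to classical solutions is
studied in \cite{ACCD}. Achdou and Porretta \cite{AP} proved that it converges
along subsequences to weak solutions, for every continuous $F$ bounded from
below, when the terminal cost is a given function of $x$. This also gives a
proof of existence. They mention terminal costs depending on the density, and
leave them aside.

Our goal is to find out what remains of these two conclusions, existence and
convergence, under \eqref{TC}. For $H=\frac12|p|^2$ the answer is the following.
\begin{itemize}
\item A weak solution exists for all continuous $F$ and $G$ bounded from below.
\item In dimension two, the limits of the upwind scheme are weak solutions if
$G(x,m)+2\nu\log m$ is nondecreasing in $m$. For every $G=G(m)$ without this
property, there are data for which some limits violate \eqref{TC}.
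\item For bounded costs, nondecreasing $F$ and $\inf m_0>0$, the same condition
gives uniqueness. For every bounded $G=G(m)$ which violates it, there are data
for which the set of solutions is infinite and is not closed, however short the
horizon.
\end{itemize}
Thus existence holds although limits of solutions need not be solutions. The
existence theorem covers Hamiltonians of the form
$\frac12A(x)p\cdot p+o(|p|^2)$, which in general have no Hopf-Cole transform.

The logarithm has a simple origin. During a final time interval of length $\tau$,
the players can build a pattern of wavelength $\sqrt{\nu\tau}$. With a quadratic
control cost, the price of the pattern is $2\nu$ times its entropy, and it does
not depend on $\tau$. A layer of vanishing thickness can therefore separate the
terminal values of a sequence of solutions from the terminal value of its limit.

The first step of the proof is to describe this layer. We use the function
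$\psi=me^{\kappa u}$, where $2\nu\kappa$ is the largest eigenvalue of $A$. In
\S\ref{sec:est} and \S\ref{sec:comp} we show that the averages of
$m\psi^{-\gamma}$ and of $\log\psi$ can only increase across the layer. If the
terminal condition makes $\psi$ a nondecreasing function of $m$, these two facts
force $\psi(T)$ to converge strongly. This remains true when the terminal cost
oscillates along the leading eigenvector of $A$. The second step, in
\S\ref{sec:exist}, is to replace $G$ by a family of monotone envelopes depending
on a continuous function $\theta(x)$. For a generic $\theta$, the solutions never
use the densities at which the envelope differs from $G$. In \S\ref{sec:disc} we
prove that the upwind scheme obeys the same two inequalities with the same
constant. Uniqueness and the counterexamples are in \S\ref{sec:sharp}.

Several tools are borrowed. The first a priori estimate and the passage to the
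limit inside $Q$ follow \cite{LL,P,AP}, and use the exponential change of unknown
of Boccardo, Murat and Puel \cite{BMP}. For $H=\frac12|p|^2$, the function $\psi$
is one of the Hopf-Cole variables used by Gu\'eant \cite{Gu}, and the link
between entropy and quadratic control cost is classical \cite{Fo}. The use of
Baire's theorem for nonconvex problems goes back to Cellina \cite{Ce}, see also
\cite{DM}. The abundance of solutions recalls that of forward-backward diffusion
equations \cite{Ho}.

\section{Finite difference schemes}\label{sec:scheme}

We recall the upwind scheme of \cite{ACD,AP}, with time running in the direction
of \eqref{HJ}--\eqref{TC}. Whenever the scheme is discussed, $d=2$ and
$H=|p|^\beta/\beta$ with $1<\beta\le2$. A potential can be included in $F$. Let
$\dt=T/N$ and $t_n=n\dt$, and let $(x_i)$ be the uniform grid of step $h$ on
$\T^2$. We write $j\sim i$ for neighboring nodes and $\Delta_h$ for the five
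point Laplacian. Grid functions are identified with piecewise constant functions.

\paragraph{Numerical Hamiltonian.}
Given a grid function $u$, set, for $j\sim i$,
\begin{equation}\label{alpha}
q_{ij}=\frac{(u_i-u_j)^+}h,\qquad |q_i|^2=\sum_{j\sim i}q_{ij}^2,\qquad
\alpha_{ij}=|q_i|^{\beta-2}q_{ij},
\end{equation}
with $\alpha_{ij}=0$ if $q_i=0$. The Hamiltonian is approximated by
$|q_i|^\beta/\beta$.

\paragraph{Discrete system.}
With $q^n$ and $\alpha^n$ computed from $u^n$, the scheme reads, for $0\le n<N$,
\begin{align}
\frac{u^n_i-u^{n+1}_i}\dt-\nu(\Delta_hu^n)_i+\frac1\beta|q^n_i|^\beta
&=F(x_i,m^{n+1}_i),\qquad u^N_i=G(x_i,m^N_i),\label{dHJ}\\
\frac{m^{n+1}_i-m^n_i}\dt-\nu(\Delta_hm^{n+1})_i
&=\frac1h\sum_{j\sim i}\big(m_j^{n+1}\alpha^n_{ji}-m^{n+1}_i\alpha^n_{ij}\big),
\label{dFP}
\end{align}
and $m^0$ consists of the cell averages of $m_0$. For any nonnegative numbers
$\alpha^n_{ij}$, a step of \eqref{dFP} inverts an irreducible M-matrix. It
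preserves the mass and gives $m^{n+1}>0$. For given $m$, \eqref{dHJ} has a unique
solution, which depends continuously on $m$. Hence Brouwer's theorem gives a
solution of the scheme for all continuous $F$ and $G$, as in \cite{ACD}. We
denote by $(u_h,m_h)$ the pair equal to $(u^n,m^{n+1})$ on $(t_n,t_{n+1})$.

\section{Running assumptions and statement of the main results}

Unless otherwise stated, $d\ge1$ and $T>0$ are arbitrary, and we assume the
following.
\begin{description}
\item[(A1)] $m_0\in L^\infty(\T^d)$ is nonnegative and has positive mass.
\item[(A2)] $F$ and $G$ are continuous on $\T^d\times[0,\infty)$ and bounded from
below.
\item[(A3)] $H$ is continuous, bounded from below, convex and differentiable in
$p$, and
\[
H(x,p)=\tfrac12A(x)p\cdot p+o(|p|^2)\quad\text{as }|p|\to\infty,
\text{ uniformly in }x.
\]
Either $A\equiv0$ (the \emph{subquadratic case}), or $A$ is Lipschitz, symmetric
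and positive definite (the \emph{quadratic case}).
\end{description}
We do not normalize the mass of $m_0$; doing so only rescales the argument of $F$
and $G$. Adding constants to $H$, $F$ and $G$ changes $u$ by an affine function
of time, so in the proofs we take $H,F,G\ge0$.

Along a pair $(u,m)$, we write $H$ and $F$ for $H(x,Du)$ and $F(x,m)$, and set
\[
b=H_p(x,Du),\qquad L=b\cdot Du-H,
\]
\[
\cE(u,m)=\|u^-\|_{L^\infty(Q)}+\sup_t\int m|\log m|
+\iint_Q\big(H+m|L|+mF+|D\sqrt m|^2\big).
\]
Integrals without a domain are over $\T^d$.

\begin{definition}
A \emph{weak solution} of \eqref{HJ}--\eqref{FP} is a pair
$u,m\in C([0,T];L^1(\T^d))$ with $Du\in L^1(Q)$, $m\ge0$, $m(0)=m_0$ and
$\cE(u,m)<\infty$, which satisfies both equations in the sense of distributions.
It is an \emph{equilibrium for $G$}, that is, a weak solution of
\eqref{HJ}--\eqref{TC}, if moreover \eqref{TC} holds a.e.\ and
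$m(T)u(T)\in L^1(\T^d)$.
\end{definition}

Let $a(x)$ be the largest eigenvalue of $A(x)$, and set
\[
\kappa(x)=\frac{a(x)}{2\nu},\qquad \Gamma(x,r)=re^{\kappa(x)G(x,r)},\qquad
\psi=me^{\kappa u}.
\]
The relevant monotonicity condition is
\begin{equation}\label{M}\tag{M}
r\mapsto\Gamma(x,r)\ \text{ is nondecreasing for every }x.
\end{equation}
It always holds in the subquadratic case. For $H=\frac12|p|^2$ it says that
$G+2\nu\log r$ is nondecreasing.

\begin{theorem}\label{th:exist}
Under (A1)--(A3), there exists an equilibrium for $G$. More precisely, there is a
cost $\tilde G$ satisfying (A2) and \eqref{M} such that equilibria for $\tilde G$
exist and each of them is an equilibrium for $G$.
\end{theorem}

\begin{theorem}\label{th:scheme}
Assume (A1) and (A2). Let $d=2$ and $H=|p|^\beta/\beta$ with $1<\beta\le2$, and
consider any sequence of grids with $h,\dt\to0$.
\begin{itemize}
\item[(i)] If \eqref{M} holds, in particular if $\beta<2$, every sequence of
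solutions of \eqref{dHJ}--\eqref{dFP} has a subsequence which converges in
$L^1(Q)$ to an equilibrium for $G$.
\item[(ii)] Let $\beta=2$, and let $G=G(r)$ violate \eqref{M}. There are numbers
$\mu_0>0$ and $u_*\ne G(\mu_0)$ such that, for $F=0$, $m_0\equiv\mu_0$ and every
$T>0$, some solutions of \eqref{dHJ}--\eqref{dFP} converge in $L^1(Q)$ to the
constant pair $(u_*,\mu_0)$.
\end{itemize}
\end{theorem}

The solutions in (ii) are the global minimizers of the discrete control problem
whose optimality system is the scheme.

\begin{theorem}\label{th:uniq}
Let $H=\frac12Ap\cdot p$ with $A$ constant and positive definite. Assume (A1) and
(A2), with $F$ and $G$ bounded.
\begin{itemize}
\item[(i)] If $F$ is nondecreasing in $m$, $\inf m_0>0$ and \eqref{M} holds, the
equilibrium is unique.
\item[(ii)] Let $G=G(r)$ violate \eqref{M}. There is $\mu_0>0$ such that, for
$F=0$, $m_0\equiv\mu_0$ and every $T>0$, the set of equilibria is infinite modulo
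translations and is not closed in $L^1(Q)^2$.
\end{itemize}
\end{theorem}

Proposition \ref{pr:cond} below shows that non-uniqueness is not tied to constant
data.

\begin{remark}
By Theorems \ref{th:exist} and \ref{th:scheme}(i), the scheme applied to
$\tilde G$ always converges along subsequences to equilibria for $G$. However,
$\tilde G$ comes from a category argument and is not explicit. We do not treat
superquadratic Hamiltonians, nor Hamiltonians of quadratic growth which do not
satisfy (A3).
\end{remark}

\section{A priori estimates}\label{sec:est}

\subsection{First estimates}

For $k\ge1$, set $F_k=\min(F,k)$ and $H_k(x,p)=\min_q\{H(x,q)+k|p-q|\}$. If $q$
is a minimizer, the graph of the convex function $H_k(x,\cdot)$ is touched from
above at $p$ by a translate of the graph of $H(x,\cdot)$. So $H_k(x,\cdot)$ is
differentiable at $p$, with gradient $H_p(x,q)$. It is $k$-Lipschitz, it
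satisfies $H(x,q)\le H_k(x,p)\le H(x,p)$, and it coincides with $H$ on any given
compact set for large $k$.

\begin{lemma}\label{le:H}
For $H$ and for all the $H_k$, with constants independent of $k$, and for
$0<\eps<1$,
\begin{equation}\label{S1}
L\ge-C,\qquad |b|^2\le2aL+\eps|L|+C_\eps .
\end{equation}
In the quadratic case we also have
\begin{equation}\label{S2}
|b|^2\le(2a+\eps)H+C_\eps,\qquad |L|\le C(1+H),
\end{equation}
and the untruncated Hamiltonian satisfies $H_p=Ap+o(|p|)$ and
$|p|^2\le C(1+\min(H,|L|))$.
\end{lemma}

\begin{proof}
The number $L$ is the Legendre transform of the Hamiltonian at $b$. Since
$H_k\le H\le\frac14(2a+\eps)|p|^2+C_\eps$, we get
$L\ge|b|^2/(2a+\eps)-C_\eps$, whence \eqref{S1}. By convexity, for $|e|=1$ and
$\tau>0$,
\[
H_p(x,p)\cdot e\le\frac{H(x,p+\tau|p|e)-H(x,p)}{\tau|p|}
\le Ap\cdot e+C\tau|p|+\frac{o(|p|)}\tau .
\]
Thus $H_p=Ap+o(|p|)$. With $|Ap|^2\le a\,Ap\cdot p$, this gives the remaining
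claims for $H$. For $H_k$, \eqref{S2} follows from $b=H_p(x,q)$,
$H(x,q)\le H_k(x,p)$ and $L\le b\cdot q-H(x,q)$.
\end{proof}

\begin{lemma}\label{le:trunc}
The problem with data $H_k$, $F_k$ and $\min(G,k)$ has a bounded equilibrium
$(u_k,m_k)$ with $Du_k\in L^2(Q)$. It satisfies
\[
\cE(u_k,m_k)+\int m_k(T)u_k(T)\le C,
\]
where $\cE$ is computed with $H_k$ and $F_k$. The constant is independent of $k$,
and depends on $G$ only through its maximum on $\T^d\times[0,2\|m_0\|_\infty]$.
\end{lemma}

\begin{proof}
Given $0\le\mu\in C([0,T];L^2)$, solve the Bellman equation with $\mu$ in place
of $m$ in both costs. As $H_k$ is Lipschitz, the solution is unique and bounded,
and it depends continuously on $\mu$ in $L^2(0,T;H^1)$. Then solve \eqref{FP}.
The drift is bounded by $k$, so $m-e^{\nu t\Delta}m_0$ is bounded in a H\"older
space, independently of $\mu$. Schauder's theorem gives a fixed point.

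We drop the index $k$. The maximum principle gives $u\ge-T\max H(\cdot,0)$. Let
$K=\|m_0\|_\infty$. Testing \eqref{HJ} with $m-K$ and \eqref{FP} with $u$ yields
\[
\int(m(T)-K)u(T)+\iint_Q\big((m-K)F+mL+KH\big)=\int(m_0-K)u(0)\le C.
\]
Now $(r-K)F(x,r)\ge\frac12rF(x,r)-K\max_{s\le2K}F(x,s)$, and the same holds for
$G$. This bounds the integrals of $H$, $m|L|$, $mF$ and $m(T)u(T)$, and by
\eqref{S1} that of $m|b|^2$. The other terms of $\cE$ are bounded by means of
\[
\frac d{dt}\int m\log m+2\nu\int|D\sqrt m|^2\le\frac1{2\nu}\int m|b|^2.\qedhere
\]
\end{proof}

We shall often use the inequality
\begin{equation}\label{equi}
\int_EG(x,m)\le|E|\max_{\T^d\times[0,r]}G+\frac1r\int mG(x,m).
\end{equation}
It shows that an $L^1$ bound on $mG(x,m)$ makes $G(x,m)$ equi-integrable. The
same holds for $F$ on $Q$.

\subsection{Estimates from the Fokker-Planck equation}

We recall a consequence of Duhamel's formula. A solution of the heat equation
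with right-hand side in $L^1(Q)+\diver L^2(Q)$ belongs to $C((0,T];L^1)$. It
belongs to $C([0,T];L^1)$ if its time slices are equi-integrable.

\begin{lemma}\label{le:renorm}
Let $m\ge0$ solve $\partial_tm=\diver j$ in $Q$, where $j=\nu Dm+mb$. Assume that
$|D\sqrt m|^2+m|b|^2\in L^1(Q)$ and $m\log m\in L^\infty(0,T;L^1)$. Then
$m\in C([0,T];L^1)$, and
\begin{equation}\label{renorm}
\partial_tS(m)=\diver(S'(m)j)-S''(m)Dm\cdot j
\end{equation}
for every $S\in C^2([0,\infty))$ such that $S'$ and $(1+r)S''$ are bounded.
\end{lemma}

\begin{proof}
Denote mollification by the index $\eps$. The identity holds for
$(m_\eps,j_\eps)$. By the Cauchy-Schwarz inequality,
$|Dm_\eps|^2+|j_\eps|^2\le Cm_\eps(|D\sqrt m|^2+m|b|^2)_\eps$, so Vitali's
theorem gives \eqref{renorm}. The choice $S=\sqrt{1+r}$ and the fact recalled
above show that $\sqrt{1+m}\in C([0,T];L^1)$. The slices of $m$ are
equi-integrable, so $m\in C([0,T];L^1)$.
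\end{proof}

In the rest of this section we are in the quadratic case. The pair $(u,m)$ is
either a weak solution or one of the pairs of Lemma \ref{le:trunc}; for the
latter, $H$, $F$, $b$ and $L$ refer to the truncated data. In both cases
$(1+m)|Du|^2\in L^1(Q)$. Constants depend on $(u,m)$ only through a bound on
$\cE$. We set $Q'=(T/2,T)\times\T^d$.

\begin{lemma}\label{le:nash}
We have $\sup_{T/2\le t\le T}\int|\log m(t)|+\iint_{Q'}|D\log m|^2\le C$.
\end{lemma}

\begin{proof}
We use an argument of Nash \cite{Na}. For $0<\delta<1$, the function
$f(t)=-\int\log(m(t)+\delta)$ is bounded from below, and \eqref{renorm} gives
\begin{equation}\label{nash}
f'\le-\frac\nu2\int|D\log(m+\delta)|^2+\frac1{2\nu}\int|b|^2 .
\end{equation}
The mass of $m(t)$ is fixed and its entropy is bounded. Hence there is $c>0$ such
that $m(t)\ge c$ on a set of measure at least $c$. Poincar\'e's inequality for
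$(\log\frac c{m+\delta})^+$ gives $(f^+)^2\le C+C\int|D\log(m+\delta)|^2$. With
\eqref{S2}, we get $f'\le-c'(f^+)^2+g$, where $c'>0$, $g\ge0$ and
$\|g\|_{L^1(0,T)}\le C$. Therefore $f(t)\le C+1/(c't)$. Integrate \eqref{nash}
over $(T/2,T)$ and let $\delta\to0$.
\end{proof}

\subsection{Two almost monotone quantities}

\begin{lemma}\label{le:ident}
Let $0<\gamma\le\frac12$, and set
\[
B=m^{1-\gamma}e^{-\gamma\kappa u},\qquad\ell=\log\psi,\qquad
z_1=D\log m+\frac b{2\nu},\qquad z_2=\kappa Du-\frac b{2\nu}.
\]
Then, in the sense of distributions in $Q'$,
\begin{align}
\partial_tB&=\diver X+X_0+\gamma B\Big(\nu(1-\gamma)|z_1|^2+\nu\gamma|z_2|^2
+\kappa F+\frac{2aL-|b|^2}{4\nu}\Big),\label{idB}\\
\partial_t\ell-\nu\Delta\ell&=\diver V+\nu|z_1|^2+\frac{2aH-|b|^2}{4\nu}
-\kappa F+\nu D\kappa\cdot Du,\label{idl}
\end{align}
where $V=b-aDu-\nu uD\kappa$ and $|X|+|X_0|\le CB(1+|u|)(|z_1|+|z_2|+|b|)$.
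Moreover, $\ell\in C((T/2,T];L^1)$.
\end{lemma}

\begin{proof}
Let $z=D\log m$. By Lemma \ref{le:nash}, $(1+m)|z|^2\in L^1(Q')$. Taking
$S=\log(r+\delta)$ in \eqref{renorm} and letting $\delta\to0$, we get
\[
\partial_t\log m=\diver(\nu z+b)+z\cdot(\nu z+b).
\]
Adding $\kappa\partial_tu=-\diver(\nu\kappa Du)+\nu D\kappa\cdot Du+\kappa(H-F)$
gives \eqref{idl}. Its right-hand side is in $L^1+\diver L^2$, and $\ell(t)$ is
continuous in measure. So it is continuous in $L^1$.

Next, let $S(r)=(\delta+R\,\sigma(r/R))^{1-\gamma}$, where $\sigma$ is smooth,
nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. The
functions $S(m)$ and $e^{-\gamma\kappa u}$ are bounded, have gradients in $L^2$,
and have time derivatives in $L^1+\diver L^2$. By mollification, the Leibniz rule
applies to their product. We have $S+r|S'|+r^2|S''|\le C(1+r)$, uniformly in
$\delta\le1\le R$. So all the terms are dominated by
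$C(1+m)(1+|z|^2+|b|^2+|Du|^2+H+F)$, and we can let $R\to\infty$ and $\delta\to0$.
We find
\[
\partial_tB=\diver X+X_0+\gamma B\Big((1-\gamma)\big(\nu|z|^2+z\cdot b
+\kappa b\cdot Du\big)+\nu\gamma\kappa^2|Du|^2+\kappa(F-H)\Big).
\]
Here $X=B\big((1-\gamma)(\nu z+b)+\nu\gamma\kappa Du\big)$ and
$X_0=\gamma D\kappa\cdot(uX-\nu BDu)$. Substituting $H=b\cdot Du-L$ and
completing the squares gives \eqref{idB}.
\end{proof}

\section{$L^1$-compactness results}\label{sec:comp}

In this section, $(u_k,m_k)$ is either a sequence of weak solutions or the
sequence of Lemma \ref{le:trunc}. We assume that $\cE(u_k,m_k)$ is bounded and
that $u_k(T)$ is equi-integrable. Subsequences are not relabeled.

After extraction, $(u_k(T),m_k(T))$ generates a Young measure, see \cite{Ba}. At
a.e.\ $x$ we regard it as the law of a random pair $(U,M)$, and write $\av\cdot$
for the expectation. We recall that
\[
\limsup_k\int f(x,u_k(T),m_k(T))\le\int\av{f(x,U,M)}
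\]
if $f$ is upper semicontinuous and the positive parts of the integrands are
equi-integrable. A sequence converges in measure if and only if its Young measure
is a Dirac mass a.e.

\subsection{Compactness inside the cylinder}

\begin{proposition}\label{pr:int}
Along a subsequence, $(u_k,Du_k,m_k)\to(u,Du,m)$ in $L^1(Q)$ and a.e., where
$(u,m)$ is a weak solution and $\cE(u,m)\le\liminf\cE(u_k,m_k)$. The values
$\bar u=u(T)$ and $\bar m=m(T)$ satisfy, for some $\lambda>0$,
\begin{equation}\label{Y0}
\av M=\bar m,\qquad\bar u\le\av U,\qquad
e^{-\lambda\bar u}\le\av{e^{-\lambda U}}\qquad\text{a.e.}
\end{equation}
\end{proposition}

\begin{proof}
The function $u_k$ solves a backward heat equation with data bounded in $L^1$.
The function $m_k$ solves a heat equation whose source is the divergence of a
field bounded in $L^1$. The heat kernel and its gradient are in $L^1(Q)$, so
Duhamel's formula and the Kolmogorov-Riesz criterion give the stated convergence.
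The bound on $\cE$ follows by lower semicontinuity.

By \eqref{equi} and Vitali's theorem, the running costs converge in $L^1(Q)$.
Since $m_k|b_k|^2$ is bounded in $L^1$, we also have $m_kb_k\to mb$ in $L^1(Q)$.
Hence \eqref{FP} holds, and $m\in C([0,T];L^1)$ by Lemma \ref{le:renorm}. The
equi-integrable sequence $m_k(T)$ converges weakly to $\bar m$, so
$\av M=\bar m$.

Fatou's lemma gives $-\partial_tu-\nu\Delta u+H\le F$. For the converse, choose
$\lambda$ such that $H(x,p)\le\nu\lambda(1+|p|^2)$, and consider the inequality
\begin{equation}\label{bmp}
\partial_tv+\nu\Delta v\ge\lambda v\,\big(F-H+\nu\lambda|Du|^2\big),\qquad
v=e^{-\lambda u}.
\end{equation}
It holds for each $u_k$, by mollification and Fatou's lemma. Its right-hand side
is bounded from below uniformly in $k$, so it holds for the limit as well. In
particular $v|Du|^2\in L^1_{\rm loc}(Q)$. Mollify \eqref{bmp}, divide by
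$v_\eps+\delta$ and let $\eps\to0$. This gives
\[
(\partial_t+\nu\Delta)\log(v+\delta)\ge\frac{\lambda v}{v+\delta}(F-H).
\]
Letting $\delta\to0$, we obtain $-\partial_tu-\nu\Delta u+H\ge F$. So \eqref{HJ}
holds.

Finally, dropping the Hamiltonian from the equation of $u_k$ and passing to the
limit, we get
\[
-C\le u(t)\le e^{\nu(T-t)\Delta}\av U+\int_t^Te^{\nu(s-t)\Delta}F(s)\,ds.
\]
So the slices of $u$ are equi-integrable, $u\in C([0,T];L^1)$ and
$\bar u\le\av U$. In the same way, $(\partial_t+\nu\Delta)e^{-\lambda u_k}\ge-C$
gives the last inequality in \eqref{Y0}.
\end{proof}

\subsection{The terminal layer}

We first construct phases which oscillate along the leading eigenvectors of $A$.

\begin{lemma}\label{le:phase}
In the quadratic case, there are measurable maps $y_k:\T^d\to\R/\Z$ with the
following property. Let $\zeta$ and $\chi$ be trigonometric polynomials on $\T^d$
and $\R/\Z$, where $\chi$ has mean zero, and set $f_k=\zeta\,\chi(y_k)$. Then
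$f_k\rightharpoonup0$ in $L^2(\T^d)$, and $(A-aI)De^{\nu t\Delta}f_k\to0$ in
$L^2(Q)$.
\end{lemma}

\begin{proof}
Let $\xi\in\Z^d\setminus\{0\}$, $e_n=e^{2\pi in\xi\cdot x}$ and $f\in L^2(\T^d)$.
Then
\[
De^{\nu t\Delta}(fe_n)-f\,De^{\nu t\Delta}e_n\to0\quad\text{in }L^2(Q)
\text{ as }n\to\infty.
\]
Indeed, this is an explicit computation when $f$ is a Fourier mode, and both
terms have norm at most $(2\nu)^{-1/2}\|f\|_2$.

Given $k$, split $\T^d$ into finitely many Borel sets $E_l$ for which there are
$\xi_l\in\Z^d\setminus\{0\}$ with $|(A-aI)\xi_l|\le|\xi_l|/k$ on $E_l$. Set
$y=n\xi_l\cdot x$ on $E_l$, and let $f=\zeta e^{2\pi ijy}$ with $j\ne0$. As
$n\to\infty$, we have $f\rightharpoonup0$ and
\[
\limsup_n\|(A-aI)De^{\nu t\Delta}f\|_{L^2(Q)}\le(2\nu)^{-1/2}\|\zeta\|_2/k.
\]
There are countably many pairs $(\zeta,j)$ with $\zeta$ a Fourier mode, so a
diagonal choice $n=n_k$ concludes the proof.
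\end{proof}

We set $\Psi=Me^{\kappa U}$ and $\bar\psi=\bar me^{\kappa\bar u}$.

\begin{proposition}\label{pr:layer}
The following statements hold at a.e.\ $x$.
\begin{itemize}
\item[(a)] In the subquadratic case, $M=\bar m$ almost surely.
\item[(b)] In the quadratic case, $\bar m>0$ and, for rational
$\gamma\in(0,\frac12]$,
\begin{equation}\label{Y1}
\av{M\Psi^{-\gamma}}\ge\bar m\,\bar\psi^{-\gamma},\qquad
\av{\log\Psi}\ge\log\bar\psi .
\end{equation}
\item[(c)] In the quadratic case, assume that the $(u_k,m_k)$ are weak solutions,
without truncation. Let $(U,M,Y)$ be generated by a subsequence of
$(u_k(T),m_k(T),y_k)$. Then $Y$ is uniformly distributed, and the conditional
expectation satisfies
\begin{equation}\label{Y2}
\av{\log\Psi\mid Y}\ge\log\bar\psi .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
We may assume that $(u_k,m_k)(t)\to(u,m)(t)$ in $L^1$ for a.e.\ $t$, and we only
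use such times.

(a) By \eqref{renorm}, and by \eqref{S1} with $a=0$,
\[
\int\sqrt{1+m_k(T)}-\int\sqrt{1+m_k(t)}\ge-C\int_t^T\!\!\int m_k|b_k|^2
\ge-C\eps-C_\eps(T-t).
\]
Let $k\to\infty$, then $t\to T$, then $\eps\to0$. We get
$\int\av{\sqrt{1+M}}\ge\int\sqrt{1+\av M}$. Strict concavity gives $M=\bar m$.

(b) By Lemma \ref{le:nash}, $\log\bar m\in L^1$. Test \eqref{idB} with a smooth
function $\zeta(x)>0$. The two squares absorb the parts of $X$ and $X_0$ which
contain $z_1$ and $z_2$, at the price of $CB(1+|u|)^2\le C(1+m)$. Using
\eqref{S1}, we obtain
\[
\frac d{dt}\int\zeta B_k\ge-\int(1+m_k)\big(C\eps|L_k|+C_\eps\big).
\]
By \eqref{S2}, $(1+m_k)|L_k|$ is bounded in $L^1(Q)$. Hence
$\int\zeta B_k(T)\ge\int\zeta B_k(t)-C\eps-C_\eps(T-t)$. The same three limits as
in (a) give the first inequality in \eqref{Y1}.

We prove the second one together with (c). Let $\zeta,\chi\ge0$ be trigonometric
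polynomials, where $\chi$ has mean $1$. For (b), take $\chi\equiv1$. Set
\[
\phi_k(t)=e^{\nu(T-t)\Delta}\big(\zeta\chi(y_k)\big)=\phi(t)+\rho_k(t),\qquad
\phi(t)=e^{\nu(T-t)\Delta}\zeta .
\]
The functions $\phi_k$ are nonnegative and uniformly bounded, and they solve the
backward heat equation. Testing \eqref{idl} with $\phi_k$ and using \eqref{S2},
we get
\begin{equation}\label{testl}
\int\zeta\chi(y_k)\ell_k(T)\ge\int\phi_k(t)\ell_k(t)
-\int_t^T\!\!\int V_k\cdot D\rho_k-C\eps-\int_t^T\!\!\int g_k ,
\end{equation}
where $g_k=C_\eps+C(F+|u_k|+|Du_k|+|b_k|)$ and $F$ is the running cost of the
$k$-th pair. For fixed $\eps$, the sequence $g_k$ is equi-integrable.

In case (b), $\rho_k=0$. In case (c), $\rho_k(T)\rightharpoonup0$, so
$\rho_k(t)\to0$ in $C^1$ for each $t<T$. Also $D\rho_k$ is bounded in $L^2(Q)$,
hence tends to $0$ in $L^1(Q)$. By Lemma \ref{le:H}, $Du_k$ is bounded in
$L^2(Q)$ and, for every $\eta>0$,
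\[
|V_k-(A-aI)Du_k|\le\eta|Du_k|+C_\eta+C|u_k| .
\]The sequence $u_k$ is bounded in $L^\infty(0,T;L^1)\cap L^2(0,T;H^1)$, hence in
$L^{2+2/d}(Q)$. These facts and Lemma \ref{le:phase} show that
$V_k\cdot D\rho_k\to0$ in $L^1(Q)$.

By Lemma \ref{le:nash}, $\log m_k$ is bounded in $L^2(Q')$. After a further
extraction, $\ell_k(t)\to\ell(t)$ in $L^1$ for a.e.\ $t>T/2$. The positive parts
of $\ell_k(T)$ are equi-integrable, and $\ell(t)\to\log\bar\psi$ in $L^1$ as
$t\to T$, by Lemma \ref{le:ident}. The three limits in \eqref{testl} thus give
\[
\int\zeta\,\av{\chi(Y)\log\Psi}\ge\int\zeta\log\bar\psi .
\]
With $\chi\equiv1$, this completes (b). In case (c), $Y$ is uniform by Lemma
\ref{le:phase}, and \eqref{Y2} follows by letting $\chi$ range over a countable
dense set.
\end{proof}

\subsection{Monotone terminal conditions}

\begin{lemma}\label{le:rigid}
In the quadratic case, let $\Lambda(x,y,r)$ be continuous and nondecreasing in
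$r$, with $\Lambda(x,y,0)=0$ and $\Lambda(x,y,r)\ge r$. Assume that
$\av M=\bar m$, that \eqref{Y1} and \eqref{Y2} hold, and that
$\Psi=\Lambda(x,Y,M)$. Then $\Psi=\bar\psi$ almost surely, at a.e.\ $x$. If
$\Lambda$ does not depend on $y$, then \eqref{Y2} is not needed.
\end{lemma}

\begin{proof}
The argument is of Minty's type. Fix $x$ and let $Z=\log(\Psi/\bar\psi)$, which
is integrable. The first inequality in \eqref{Y1} reads
$\av{M(1-e^{-\gamma Z})/\gamma}\le0$. By monotone convergence as
$\gamma\downarrow0$, we get $\av{MZ}\le0$.

Let $\mu(y)\in[0,\bar\psi]$ be the least solution of
$\Lambda(x,y,\mu)=\bar\psi$. By \eqref{Y2}, or by \eqref{Y1} if $\mu$ is
constant, $\av{\mu(Y)Z}\ge0$. Hence $\av{(M-\mu(Y))Z}\le0$. Since $\Lambda$ is
monotone, the integrand is nonnegative, and it vanishes only where $Z=0$.
\end{proof}

\begin{corollary}\label{co:mono}
Assume that $U=G(x,M)$, where $G$ satisfies \eqref{M}, and that
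$\int m_k(T)u_k(T)$ is bounded. Then $(u,m)$ is an equilibrium for $G$. In the
quadratic case, $\psi_k(T)\to\bar\psi$ in measure, and
\begin{equation}\label{lsc}
\int\bar m\log^+\bar\psi\le\liminf_k\int m_k(T)\log^+\psi_k(T).
\end{equation}
In particular, an equilibrium exists whenever \eqref{M} holds.
\end{corollary}

\begin{proof}
In the subquadratic case, $M=\bar m$ and $U=G(x,\bar m)$. Then \eqref{Y0} gives
$\bar u=U$, and Fatou's lemma gives $\bar m\bar u\in L^1$.

In the quadratic case, Lemma \ref{le:rigid} gives $\Psi=\bar\psi$. So $M$ takes
its values in the interval $\{r:\Gamma(x,r)=\bar\psi\}$. Its mean $\bar m>0$ lies
in the same interval, which means that $\bar u=G(x,\bar m)$. For each $R$,
$\min(R,\log^+\psi_k(T))$ converges boundedly in measure, while $m_k(T)$
converges weakly in $L^1$. This gives \eqref{lsc}, hence $\bar m\bar u\in L^1$.

For the last statement, apply this to the sequence of Lemma \ref{le:trunc}, for
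which $u_k(T)$ is equi-integrable by \eqref{equi}.
\end{proof}

\section{Existence without monotonicity}\label{sec:exist}

In the subquadratic case, Theorem \ref{th:exist} follows from Corollary
\ref{co:mono} with $\tilde G=G$. We now treat the quadratic case.

\subsection{A family of monotone envelopes}

We apply Maxwell's equal area rule to $\Gamma$, with a weight depending on a
parameter. For $\tau\in[0,1]$, $x\in\T^d$ and $s\ge0$, consider
\[
\Phi(\mu)=\int_0^\mu\big(\Gamma(x,r)-s\big)(1+\tau r)\,dr,\qquad\mu\ge0 .
\]
Since $\Gamma(x,0)=0$ and $\Gamma(x,r)\ge r$, the minimizers of $\Phi$ lie in
$[0,s]$ and satisfy $\Gamma(x,\mu)=s$. Let $I(\tau,x,s)=[\mu_-,\mu_+]$ be the
smallest interval containing them. Limits of minimizers are minimizers, so $I$ has
a closed graph.

As a function of $\mu+\tau\mu^2/2$, the primitive
$\int_0^\mu\Gamma(x,r)(1+\tau r)\,dr$ is $C^1$ and superlinear. Its convex
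envelope is also $C^1$, and has slope $s$ exactly on $I(\tau,x,s)$. Hence the
intervals $I(\tau,x,s)$, $s\ge0$, form a partition of $[0,\infty)$ in increasing
order. Define
\[
\Gamma^\tau(x,r)=s\ \text{ for }r\in I(\tau,x,s),\qquad
G^\tau(x,r)=\frac1{\kappa(x)}\log\frac{\Gamma^\tau(x,r)}r,\qquad
G^\tau(x,0)=G(x,0).
\]
The function $\Gamma^\tau(x,r)$ is nondecreasing in $r$. It is locally bounded
with a closed graph, hence continuous in $(\tau,x,r)$. For
$r\in[\mu_-,\mu_+]$,
\begin{equation}\label{Gtau}
0\le G(x,\mu_+)\le G^\tau(x,r)\le G(x,\mu_-)\le\max_{[0,r]}G(x,\cdot).
\end{equation}
As $r\to0$ we have $\mu_+\le s\to0$, so $G^\tau$ is also jointly continuous up to
$r=0$.

The discrepancy between $\Gamma^\tau$ and $\Gamma$ at the level $s$ is measured
by
\[
\omega(\tau,x,s)=\min\Big(1,\max_{r\in I(\tau,x,s)}|\Gamma(x,r)-s|\Big),
\]
which is upper semicontinuous.

\begin{lemma}\label{le:count}
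For each $(x,s)$, we have $\omega(\tau,x,s)=0$ for all but countably many $\tau$.
\end{lemma}

\begin{proof}
The function $\tau\mapsto\min\Phi$ is concave, so it is differentiable outside a
countable set. At an interior point of differentiability, $\partial_\tau\Phi$
takes the same value at all the minimizers. Let $P=\Phi-\min\Phi\ge0$, which
vanishes at $\mu_\pm$. Then
\[
0=\int_{\mu_-}^{\mu_+}(\Gamma-s)\,r\,dr
=\int_{\mu_-}^{\mu_+}P'(r)\frac r{1+\tau r}\,dr
=-\int_{\mu_-}^{\mu_+}\frac{P(r)}{(1+\tau r)^2}\,dr .
\]
Thus $P=0$ and $\Gamma=s$ on $[\mu_-,\mu_+]$.
\end{proof}

\subsection{The category argument}

Let $\Theta=C(\T^d;[0,1])$ with the uniform metric. For $\theta\in\Theta$, the
cost $G_\theta(x,r)=G^{\theta(x)}(x,r)$ satisfies (A2) and \eqref{M}, so it has
an equilibrium by Corollary \ref{co:mono}. Theorem \ref{th:exist} therefore
follows from the next result.

\begin{proposition}\label{pr:baire}
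For all $\theta$ in a dense $G_\delta$ subset of $\Theta$, every equilibrium for
$G_\theta$ is an equilibrium for $G$.
\end{proposition}

\begin{proof}
For an integer $R\ge1$, let $\cC_R$ be the set of those $\theta$ for which
$G_\theta$ has an equilibrium satisfying
\begin{equation}\label{CR}
\cE(u,m)+\int m(T)\log^+\psi(T)\le R,\qquad
\int\omega\big(\theta(x),x,\psi(T,x)\big)\,dx\ge\frac1R .
\end{equation}
Suppose that $\theta$ belongs to no $\cC_R$, and let $(u,m)$ be an equilibrium
for $G_\theta$. Then $\omega(\theta,x,\psi(T))=0$ a.e. Since
$m(T)\in I(\theta,x,\psi(T))$, we get $\Gamma(x,m(T))=\psi(T)$. This is
\eqref{TC} where $m(T)>0$, hence a.e.\ by Lemma \ref{le:nash}. By Baire's
theorem, it is enough to show that $\cC_R$ is closed and has empty interior.

Consider any sequence $\theta_k\in\cC_R$, with corresponding equilibria
$(u_k,m_k)$. By \eqref{CR}, $\int m_k(T)u_k(T)$ is bounded. By \eqref{equi} and
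\eqref{Gtau}, $u_k(T)$ is equi-integrable. So the results of \S\ref{sec:comp}
apply.

\emph{Step 1: $\cC_R$ is closed.} If $\theta_k\to\theta$, then $U=G_\theta(x,M)$.
By Corollary \ref{co:mono}, the limit is an equilibrium for $G_\theta$, and
$\psi_k(T)\to\bar\psi$ in measure. The first inequality in \eqref{CR} passes to
the limit by Proposition \ref{pr:int} and \eqref{lsc}. The second does because
$\omega$ is bounded and upper semicontinuous.

\emph{Step 2: $\cC_R$ has empty interior.} Otherwise it contains a closed ball of
radius $\eps>0$ whose center satisfies $\eps\le\theta\le1-\eps$. With the phases
of Lemma \ref{le:phase}, choose $\theta_k$ in this ball such that
\[
\theta_k-\theta-\eps\sin(2\pi y_k)\to0\quad\text{in measure.}
\]
The Young measure of the corresponding equilibria satisfies
$\Psi=\Lambda(x,Y,M)$, where
\[
\Lambda(x,y,r)=\Gamma^{\theta(x)+\eps\sin2\pi y}(x,r).
\]
By Proposition \ref{pr:layer}(c) and Lemma \ref{le:rigid}, $\Psi=\bar\psi$. In
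other words, $\psi_k(T)$ does not follow the oscillations of $\theta_k$. Since
$Y$ is uniform,
\[
\frac1R\le\limsup_k\int\omega(\theta_k,x,\psi_k(T))\,dx
\le\int\!\!\int_0^1\omega\big(\theta(x)+\eps\sin2\pi y,\,x,\,\bar\psi(x)\big)
\,dy\,dx .
\]
The right-hand side is zero by Lemma \ref{le:count}, a contradiction.
\end{proof}

\section{From the discrete to the continuous system}\label{sec:disc}

We prove Theorem \ref{th:scheme}(i). Apart from the a priori bounds, the proof of
Corollary \ref{co:mono} uses only the conclusions of Proposition \ref{pr:int} and
of Proposition \ref{pr:layer}(a),(b). We establish these for $(u_h,m_h)$, with
$(U,M)$ generated by $(u^N,m^N)$. Condition \eqref{M} is not needed for this.

\subsection{Discrete a priori estimates}

\begin{lemma}\label{le:dent}
Let $m$ solve \eqref{dFP} with arbitrary $\alpha^n_{ij}\ge0$. Let $S$ be concave
and continuous on $[0,\infty)$, and $C^2$ on $(0,\infty)$ with $|S''|$
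nonincreasing. Then
\begin{equation}\label{dent}
\int\frac{S(m^{n+1})-S(m^n)}\dt
\ge-\frac1{4\nu}\int(m^{n+1})^2|S''(m^{n+1})|\,|\alpha^n|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $m=m^{n+1}$. By concavity, the left-hand side is at least
$\int S'(m)(m-m^n)/\dt$, which is a sum over the edges of the grid. Consider an
edge with $D=m_j-m_i\ge0$, and write $S'(m_i)-S'(m_j)=cD$ with
$0\le c\le|S''(m_i)|$. Its contribution is
\begin{equation}\label{edgeS}
cD\,(\nu D-hm_i\alpha_{ij}+hm_j\alpha_{ji})
\ge-\frac{c\,h^2m_i^2\alpha_{ij}^2}{4\nu}.
\end{equation}
Summing over the edges gives \eqref{dent}.
\end{proof}

The discrete maximum principle gives $u^n\ge0$. Test \eqref{dHJ} with
$m^{n+1}-K$ and \eqref{dFP} with $u^n$. This yields the identity in the proof of
Lemma \ref{le:trunc}, with $H=|q|^\beta/\beta$ and $L=(1-1/\beta)|q|^\beta$.
Hence
\begin{equation}\label{dbound}
\int m^Nu^N+\iint_Q\big((1+m_h)|q|^\beta+m_hF\big)\le C .
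\end{equation}
As $|\alpha|^2=|q|^{2\beta-2}$, the integral of $m_h|\alpha|^2$ is bounded too.
Take $S=-r\log r$ in the proof of Lemma \ref{le:dent}, and keep half of the term
$\nu cD^2$. Since $cD^2\ge4(\sqrt{m_j}-\sqrt{m_i})^2$, we obtain
\begin{equation}\label{dbound2}
\max_n\int m^n|\log m^n|+\iint_Q|D_h\sqrt{m_h}|^2\le C,
\end{equation}
where $D_h$ denotes the difference quotients. With \eqref{equi}, it follows that
$u^N$, $m^N$ and the running costs are equi-integrable.

\subsection{Stability inside the cylinder}

We use the following result \cite[Lemmas 5.1 and 5.2]{AP}. If grid functions
solve the implicit Euler scheme for the heat equation on $\T^2$, with initial
data and sources bounded in $L^1$, then a subsequence converges in $L^1(Q)$, and
its difference quotients converge in $L^1(Q)$ and a.e.\ to the derivatives of the
limit.

This applies to $u_h$ after reversing time. The right-hand side of \eqref{dFP} is
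a sum of difference quotients of functions bounded in $L^1(Q)$. By linearity,
$m_h$ is a sum of solutions of the above kind and of their difference quotients,
so it is compact as well. Thus, along a subsequence,
$(u_h,D_hu_h,m_h)\to(u,Du,m)$ in $L^1(Q)$ and a.e., and $|q|\to|Du|$ a.e. The
flux $m_i\alpha_{ij}$ in a coordinate direction $e$ converges in $L^1(Q)$ to
$m(b\cdot e)^-$.

For $v^n=e^{-\lambda u^n}$, convexity and \eqref{dHJ} give
\[
\frac{v_i^{n+1}-v_i^n}\dt+\nu(\Delta_hv^n)_i\ge
v^n_i\Big(\lambda F-\frac\lambda\beta|q_i^n|^\beta+\frac\nu{h^2}\sum_{j\sim i}
\big(e^{\lambda(u^n_i-u^n_j)}-1-\lambda(u^n_i-u^n_j)\big)\Big).
\]
The last term in the parentheses is at least $\frac12\nu\lambda^2|q^n_i|^2$, and
it converges a.e.\ to $\nu\lambda^2|Du|^2$. For large $\lambda$ the right-hand
side is therefore bounded from below, and Fatou's lemma gives \eqref{bmp} for the
limit. Similarly, dropping the Hamiltonian from \eqref{dHJ}, or replacing the
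right-hand side above by $-C$, gives linear inequalities which pass to the limit
with terminal data $\av U$ and $\av{e^{-\lambda U}}$. The rest of the proof of
Proposition \ref{pr:int} is unchanged. So $(u,m)$ is a weak solution and
\eqref{Y0} holds.

\subsection{Stability of the terminal condition}

If $\beta<2$, then $|\alpha|^2\le\eps|q|^\beta+C_\eps$. Using \eqref{dent} with
$S=\sqrt{1+r}$, we get $M=\bar m$ as in Proposition \ref{pr:layer}(a).

Let now $\beta=2$, so that $\kappa=1/(2\nu)$. Inside the layer, $u^n$ may vary by
an amount of order one between neighboring nodes, so consistency is of no use.
The chain rule is replaced by the following inequality.

\begin{lemma}\label{le:edge}
Let $0<\gamma\le\frac12$, $\sigma\ge0$, $r>0$ and $w=(e^\sigma/r)^\gamma$. Then
\[
(1-\gamma)(1+2\sigma-r)(w-1)+\gamma\sigma(rw-1-\sigma)\ge0 .
\]
\end{lemma}

\begin{proof}
Set $c=1+\sigma$, $z=\sigma-\log r$ and $v=(w-1)/\gamma$, so that
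$v\ge z\ge c-r$. Set also $K=\sigma+(1-\gamma)(c-r)+\gamma\sigma(r-1)$. The
left-hand side, divided by $\gamma$, can be written in the two forms
\[
Kv+\sigma(r-c)=(1-\gamma)(c-r)v+\sigma\big((1-\gamma)v+rw-c\big).
\]

Suppose that $r\le c$. Then $K\ge\sigma$: this is clear if $r\ge1$, and follows
from $c-r\ge\sigma$ and $\gamma\le\frac12$ if $r<1$. Hence $Kv\ge\sigma(c-r)$.

Suppose that $c<r\le e^\sigma$. Then $v\ge0$, and we may assume that $K<0$. We
have $-K\le(1-\gamma\sigma)(r-c)$. So $\gamma\sigma<1$ and
$v\le(e^{\gamma\sigma}-1)/\gamma\le\sigma/(1-\gamma\sigma)$. Hence
$-Kv\le\sigma(r-c)$.

Suppose that $r>e^\sigma$. Then $(c-r)v\ge0$ and
$rw=e^{\sigma-(1-\gamma)z}\ge c-(1-\gamma)v$. So both terms of the second form
are nonnegative.
\end{proof}

Let $B(u,m)$ be one of the functions $m^{1-\gamma}e^{-\gamma\kappa u}$ and
$\log(m+\delta)+\kappa u$, where $\delta>0$. Both are convex in $u$ and concave
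in $m$. Evaluating the derivatives at $(u^n_i,m^{n+1}_i)$, we get
\[
\frac{B(u_i^{n+1},m_i^{n+1})-B(u_i^n,m_i^n)}\dt\ge
B_u(i)\frac{u_i^{n+1}-u_i^n}\dt+B_m(i)\frac{m_i^{n+1}-m_i^n}\dt
=-B_u(i)F+\frac\nu{h^2}\sum_{j\sim i}P_{ij}.
\]
To define $P$, drop the time indices and orient each edge so that
$\sigma=\kappa(u_i-u_j)\ge0$. With $J=(1+2\sigma)m_i-m_j$,
\[
P_{ij}=\kappa^{-1}B_u(i)\,\sigma(1+\sigma)-B_m(i)J,\qquad
P_{ji}=-\kappa^{-1}B_u(j)\,\sigma+B_m(j)J .
\]
For both choices of $B$, we have $P_{ij}+P_{ji}\ge0$. For the first one, this sum
is $B(i)$ times the expression in Lemma \ref{le:edge}, with $r=m_j/m_i$. For the
second one, it equals $\sigma^2+J\big((m_j+\delta)^{-1}-(m_i+\delta)^{-1}\big)$,
which is nonnegative by \eqref{edgeS}. Moreover, using $u\ge0$,
$\gamma\le\frac12$ and $-(m_j-m_i)^+\le J\le2\sigma m_i+(m_i-m_j)^+$, we find
\[
P_{ij}^-+P_{ji}^-\le C\Big((1+m_i)(\sigma+\sigma^2)
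+\sqrt{1+m_i+m_j}\,\big|\sqrt{m_i}-\sqrt{m_j}\big|\Big),
\]
where $C$ may depend on $\delta$.

Let $\zeta\ge0$ be smooth. Since $P_{ij}+P_{ji}\ge0$,
\[
\zeta(x_i)P_{ij}+\zeta(x_j)P_{ji}\ge-Ch\,(P_{ij}^-+P_{ji}^-).
\]
Sum over the edges and the time steps, and recall that $\sigma=\kappa hq_{ij}$.
By \eqref{dbound}, \eqref{dbound2} and the Cauchy-Schwarz inequality,
\[
\int\zeta B(u^N,m^N)\ge\int\zeta B(u^n,m^n)-C\sqrt{T-t_n}-Ch
-C\int_{t_n}^T\!\!\int F .
\]
Let $h,\dt\to0$ with $t_n\le t<t_{n+1}$, for a.e.\ $t$. Then let $t\to T$, and
finally $\delta\to0$. We obtain \eqref{Y1}. Also $\bar m>0$, by Lemma
\ref{le:nash} applied to the limit. This completes the proof of Theorem
\ref{th:scheme}(i).\qed

\section{Uniqueness and sharpness of the condition}\label{sec:sharp}

\subsection{Proof of Theorem \ref{th:scheme}(ii)}

Set $\mathcal G(r)=\int_0^rG$ and $W(r)=r\log r-r+\kappa\mathcal G(r)$, so that
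$W'=\log\Gamma$. The function $W$ is superlinear and not convex, and
$W'(0^+)=-\infty$. Hence there are $0<\mu_1<\mu_2$ and an affine function
$l\le W$ such that $l=W$ at $\mu_1$ and $\mu_2$, and $l<W$ in between. Write its
slope as $\log s$. Then $\Gamma=s$ on the set $\{W=l\}$. Choose
$\mu_0\in(\mu_1,\mu_2)$ with $\Gamma(\mu_0)\ne s$, and set
\[
u_*=\kappa^{-1}\log(s/\mu_0)\ne G(\mu_0),\qquad c_0=\mu_0\log\mu_0-\mu_0 .
\]

\emph{Step 1: the discrete solutions.} Minimize
\[
\cJ_h(\alpha)=\frac\dt2\sum_n\int m^{n+1}|\alpha^n|^2+\int\mathcal G(m^N)
\]
over all $\alpha^n_{ij}\ge0$, where $m$ solves \eqref{dFP} with
$m^0\equiv\mu_0$. A minimizer exists, because the problem is coercive and lower
semicontinuous in the variables $(m,m\alpha)$. Let $u$ solve the adjoint equation
\[
\frac{u_i^n-u_i^{n+1}}\dt-\nu(\Delta_hu^n)_i
+\sum_{j\sim i}\alpha_{ij}^n\frac{u^n_i-u^n_j}h=\frac12|\alpha_i^n|^2,\qquad
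u^N=G(m^N).
\]
Then $\partial\cJ_h/\partial\alpha^n_{ij}
=h^2\dt\,m_i^{n+1}\big(\alpha^n_{ij}-(u^n_i-u^n_j)/h\big)$. Since $m^{n+1}>0$, a
minimizer satisfies \eqref{alpha}, and $(u,m)$ solves the scheme. By \eqref{dent}
with $S=-r\log r$,
\begin{equation}\label{lower}
\kappa\min\cJ_h\ge\int W(m^N)-c_0 .
\end{equation}

\emph{Step 2: an upper bound.} Let $b$ be a smooth field on $\overline Q$, and
let $\mu$ solve $\partial_t\mu-\nu\Delta\mu=\diver(\mu b)$ with $\mu(0)=\mu_0$.
For $x_j=x_i+he$, use the smooth control
\[
\alpha^n_{ij}=\tfrac12\Big(\sqrt{(b\cdot e)^2+\eps^2}-b\cdot e\Big)(t_n,x_i).
\]
The linear scheme \eqref{dFP} is then consistent with this equation. It is stable
in $L^\infty$, because its M-matrix has row sums at least $1-C\dt$. So its
solution converges uniformly to $\mu$. Letting $\eps\to0$ afterwards,
\begin{equation}\label{upper}
\limsup\,\min\cJ_h\le\frac12\iint_Q\mu|b|^2+\int\mathcal G(\mu(T)).
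\end{equation}
Let $\eta>0$ be smooth on $\T^2$, with mean $\mu_0$. Take
$\varphi(t)=e^{\nu(T-t)\Delta}[\eta(k\,\cdot)]$ and $b=-2\nu D\log\varphi$. Then
$\mu(t)=\varphi(t)\,e^{\nu t\Delta}(\mu_0/\varphi(0))$, and
\[
\frac\kappa2\iint_Q\mu|b|^2=\int\mu(T)\log\varphi(T)-\mu_0\int\log\varphi(0).
\]
As $k\to\infty$, $\varphi(0)\to\mu_0$ uniformly. So $\kappa$ times the right-hand
side of \eqref{upper} tends to $\int W(\eta)-c_0$. Letting $\eta$ approach a
function with values in $\{\mu_1,\mu_2\}$, we get
$\limsup\kappa\min\cJ_h\le l(\mu_0)-c_0$.

\emph{Step 3: the limit.} Since $\int l(m^N)=l(\mu_0)$, Step 2 and \eqref{lower}
give $\int(W-l)(m^N)\to0$. Take any subsequence which converges as in
\S\ref{sec:disc}. Then $W(M)=l(M)$, so $\Psi=\Gamma(M)=s$. The two inequalities
\eqref{Y1} now give $\bar\psi=s$.

The limit is a weak solution with $F=0$ and $H=\frac12|p|^2$. Thus
$\varphi=e^{-\kappa u}$ is a bounded positive solution of the backward heat
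equation, and $\psi=m/\varphi$ solves the forward one. The heat semigroup is
injective, so $\psi(T)=s$ gives $\psi\equiv s$. Then $\varphi(0)=\mu_0/s$, and in
the same way $\varphi\equiv\mu_0/s$. Hence $(u,m)\equiv(u_*,\mu_0)$, and the
whole sequence converges.\qed

\subsection{Proof of Theorem \ref{th:uniq}}

(i) Let $(u_1,m_1)$ and $(u_2,m_2)$ be equilibria. Each $u_i$ is bounded and
belongs to $L^2(0,T;H^1)$. Bounded weak solutions of scalar equations with
quadratic growth have locally bounded gradients \cite[Chapter V]{LSU}. So, on
$[0,T']\times\T^d$ with $T'<T$, the gradients $Du_i$ are bounded, and the $m_i$
are bounded from above and away from zero. Set $w=u_1-u_2$ and
$\rho=\log(m_1/m_2)$. For $t<T$, integration by parts gives
\begin{align*}
\frac d{dt}\int(m_1-m_2)\rho
&=-\int(m_1+m_2)\big(\nu|D\rho|^2+ADw\cdot D\rho\big),\\
\frac d{dt}\int(m_1-m_2)w
&=-\frac12\int(m_1+m_2)ADw\cdot Dw-\int\big(F(x,m_1)-F(x,m_2)\big)(m_1-m_2).
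\end{align*}
The second identity is that of Lasry and Lions \cite{LL}. Observe that
\[
\nu|D\rho|^2+ADw\cdot D\rho+\frac\kappa2ADw\cdot Dw
=\nu\Big|D\rho+\frac{ADw}{2\nu}\Big|^2+\frac{A(aI-A)Dw\cdot Dw}{4\nu}\ge0 .
\]
Hence $f(t)=\int(m_1-m_2)(\rho+\kappa w)$ is nonincreasing, and $f(0)=0$. By
Fatou's lemma and \eqref{M},
\[
\lim_{t\to T}f(t)\ge\int\big(m_1(T)-m_2(T)\big)
\log\frac{\Gamma(x,m_1(T))}{\Gamma(x,m_2(T))}\ge0 .
\]
So $f\equiv0$. It follows that $F(x,m_1)=F(x,m_2)$, $ADw=aDw$ and
$D(\rho+\kappa w)=0$. As $\rho(0)=0$, the function $w(0)$ is a constant.
Moreover, $|\partial_tw+\nu\Delta w|\le C|Dw|$ on $[0,T']\times\T^d$. By backward
uniqueness for this inequality \cite{LM}, $w$ equals that constant everywhere.
Then $m_1=m_2$, and \eqref{TC} gives $w=0$.

(ii) The envelope $G^0$ of \S\ref{sec:exist} is bounded, is independent of $x$
and satisfies \eqref{M}. So $G^0(\mu_0)\ne G(\mu_0)$ for some $\mu_0>0$. By (i),
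the constant pair $(G^0(\mu_0),\mu_0)$ is the only equilibrium for $G^0$. It is
not an equilibrium for $G$.

Choose $\theta_k\to0$ in the dense set of Proposition \ref{pr:baire}. The
equilibria for $G_{\theta_k}$ given by Corollary \ref{co:mono} are equilibria for
$G$. By Lemma \ref{le:trunc}, \eqref{Gtau} and \eqref{lsc}, they satisfy the
first bound in \eqref{CR} with a fixed $R$. By Corollary \ref{co:mono}, they
converge in $L^1(Q)$ to $(G^0(\mu_0),\mu_0)$. Their distances to this pair are
positive, tend to zero and are invariant under translations. Both claims
follow.\qed

\subsection{An example with a linear attractive cost}

The last result shows that an arbitrarily weak linear attraction lets the players
gather on any small set. The cost is not bounded from below, but the equilibria
are bounded.

\begin{proposition}\label{pr:cond}
Let $H=\frac12|p|^2$, $F=0$ and $G(r)=-cr$ with $c>0$. Assume (A1) and
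$\|m_0\|_\infty<2\nu/(ec)$. For every $T>0$ there is $\delta>0$ such that, for
every measurable set $E\subset\T^d$ with $|E|\le\delta$, there is a bounded
equilibrium with $\{m(T)>2\nu/c\}=E$.
\end{proposition}

\begin{proof}
For $0<s<2\nu/(ec)$, the equation $re^{-\kappa cr}=s$ has two roots
$r_-(s)<2\nu/c<r_+(s)$. Let $P=e^{\nu T\Delta}$ and $\eps=\frac13\min Pm_0>0$.
For a continuous function $f$ with $\eps\le f\le\|m_0\|_\infty$, set
$\varphi_T=e^{\kappa cr_+(f)}$ on $E$ and $\varphi_T=e^{\kappa cr_-(f)}$
elsewhere. Then $1\le P\varphi_T\le e+C|E|\le3$ if $|E|$ is small, where $C$ is
independent of $f$ and $E$. So the continuous compact map
$f\mapsto P(m_0/P\varphi_T)$ preserves the bounds on $f$, and it has a fixed
point by Schauder's theorem. Set
\[
\varphi(t)=e^{\nu(T-t)\Delta}\varphi_T,\qquad u=-2\nu\log\varphi,\qquad
m(t)=\varphi(t)\,e^{\nu t\Delta}\big(m_0/\varphi(0)\big).
\]
This pair is a bounded weak solution. The density $m(T)=f\varphi_T$ equals
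$r_+(f)$ on $E$ and $r_-(f)$ elsewhere, and $u(T)=-c\,m(T)$.
\end{proof}

\end{document}
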